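# Sharp Rates for the $k$-Scenario Closure of the Stochastic Single-Node Flow Polytope with Nonpositive Demands

Claude

*Autonomous unpublished manuscript*

We ask how well the inequalities that involve at most $k$ scenarios approximate the stochastic single-node flow (SNF) polytope with $n$ arcs and nonpositive demands. The error is measured relative to the recourse bound given by single-scenario inequalities. For $k$ polynomially bounded in $n$, the worst-case error is $\Theta(\min\{1,\sqrt{n/k}\})$ if all arcs enter the node, and $\Theta(\min\{1,n/\sqrt k\})$ if arcs may also leave it. The upper bounds hold for every $k$, every number of scenarios and all capacities. The second extends to all two-stage programs with unconstrained binary first-stage variables and compact recourse sets containing the origin, so a single node is a worst case for that class.

**Keywords:** stochastic mixed-integer programming, multi-scenario inequalities, polyhedral combinatorics

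## 1. Introduction and Background

A two-stage stochastic mixed-integer program (SMIP) with binary first-stage variables has the extensive form

$$\max\Big\{-c^{\mathrm T}x+\sum_{\omega\in\Omega}(q^\omega)^{\mathrm T}y^\omega\ \Big|\ x\in\{0,1\}^n,\ y^\omega\in Y^\omega(x)\ \ \forall\,\omega\in\Omega\Big\},\tag{1}$$

where $\Omega$ is finite and the scenario probabilities are absorbed into the profits $q^\omega$. Let $S(\Omega)$ be the convex hull of its feasible region. Mildebrath, Gonzalez, Hemmati and Schaefer [13] introduced the *stochastic SNF polytope*, for which

$$Y^\omega(x)=\Big\{y\in\mathbb R^n_+\ \Big|\ \sum_{i\in N^+}y_i-\sum_{i\in N^-}y_i\ge d^\omega,\quad y_i\le u_i^\omega x_i\ \ \forall\, i\in N\Big\}.\tag{2}$$

Here $N=\{1,\dots,n\}$ is partitioned into leaving arcs $N^+$ and entering arcs $N^-$, and the capacities $u_i^\omega$ are positive. We call the node a *packing node* if $N^+=\varnothing$.

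Corollary 2 of [13] shows that, when all demands are negative, every single-scenario facet remains a facet of $S(\Omega)$. It does not say how much of $S(\Omega)$ those facets capture, and [13] closes by proposing the study of inequalities that couple scenarios. We ask the corresponding quantitative question: *how many scenarios must an inequality be allowed to couple before such inequalities approximate $S(\Omega)$ to a prescribed accuracy?*

Earlier polyhedral guarantees treat one scenario at a time. Single-scenario inequalities give the dual decomposition bound of Carøe and Schultz [5], and Dey, Molinaro and Wang [7] bound their strength for packing and covering problems. For packing nodes, the correlation gap [1, 4] shows that they overestimate the recourse value by a factor of at most $e/(e-1)$. Facets coupling many clients are known for plant location [6, 8], but we know of no estimate of their combined strength as a function of the number of clients.

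Bounds built from groups of $k$ scenarios are studied in [12, 16]. Sample average approximation [11] gives errors of order $\sqrt{n/k}$ times a parameter that measures the spread of the recourse function. That parameter can be arbitrarily large compared with the recourse value at a fractional $x$, and we show that the relative error can indeed be of larger order. The closest result to our bound for packing nodes is that sums of monotone submodular functions have sparsifiers with $\tilde O(n/\varepsilon^2)$ terms [9]. This suggests our bound up to logarithmic factors, which we avoid by a different argument.

We establish the following.

1. If the recourse sets in (1) are compact and contain the origin, then $k$-scenario inequalities leave an error of at most $4n/\sqrt k$ times the single-scenario recourse bound.
2. For packing nodes with negative demands, they approximate the recourse value within a factor $1+O(\sqrt{n/k})$.
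3. For $k$ polynomially bounded in $n$, both rates are attained up to constant factors, until they reach a constant, by nodes with unit capacities and demands in $\{0,-1\}$.

## 2. The $k$-Scenario Closure

Except in Example 1, we assume that

$$Y^\omega(x)\text{ is compact and contains }0\text{ for all }x\in\{0,1\}^n,\ \omega\in\Omega.\tag{Z}$$

For (2), this means that all $d^\omega\le0$. The *$k$-scenario closure* is

$$R_k:=\{(x,y)\mid (x,(y^\omega)_{\omega\in\Gamma})\in S(\Gamma)\text{ for all }\Gamma\subseteq\Omega\text{ with }1\le|\Gamma|\le k\}.$$

By (Z), each $S(\Gamma)$ is a projection of $S(\Omega)$. Hence $R_k$ is described by all valid inequalities for $S(\Omega)$ whose second-stage coefficients vanish outside some $k$ scenarios.

Given $q$ and $x\in[0,1]^n$, let $Q_k(x)$ be the maximum of $\sum_\omega(q^\omega)^{\mathrm T}y^\omega$ over all $y$ with $(x,y)\in R_k$. Let $Q_\infty(x)$ be the same maximum over $S(\Omega)$. Then $Q_1\ge Q_k\ge Q_\infty\ge0$. Define

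$$\operatorname{gap}_k:=\sup\Big\{\frac{Q_k(x)-Q_\infty(x)}{Q_1(x)}\ \Big|\ q\text{ arbitrary},\ x\in[0,1]^n,\ Q_1(x)>0\Big\}\le 1 .$$

If $(x,y)$ maximizes the objective of (1) over $R_k$, then its value exceeds the true optimum by at most $\operatorname{gap}_k\cdot Q_1(x)$.

We identify binary vectors with sets $A\subseteq N$ and write $u(A)=\sum_{i\in A}u_i$. Let $\Lambda(x)$ be the set of distributions of a random set $A$ with $\Pr(i\in A)=x_i$ for all $i$. Put

$$f_\omega(A):=\max\{(q^\omega)^{\mathrm T}y\mid y\in Y^\omega(A)\}\ge0.$$

**Proposition 1.** A point $(x,(y^\omega)_{\omega\in\Gamma})$ lies in $S(\Gamma)$ if and only if there are a random set $A$ with distribution in $\Lambda(x)$ and random vectors $\tilde y^\omega\in Y^\omega(A)$ with means $y^\omega$, for $\omega\in\Gamma$. Consequently,

$$Q_\infty(x)=\max_{\lambda\in\Lambda(x)}\sum_\omega\mathbb E_\lambda f_\omega,\qquad Q_1(x)=\sum_\omega\max_{\lambda\in\Lambda(x)}\mathbb E_\lambda f_\omega .$$

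*Proof.* The first claim restates the definition of a convex hull. The formulas follow by choosing each $\tilde y^\omega$ optimally given $A$. □

Throughout, $\sigma=(\sigma_1,\dots,\sigma_k)$ is a vector of independent uniform signs, and $H$ is Shannon entropy in nats. Lemma 1 is a form of the information bound of Russo and Zou [15].

**Lemma 1.** Let $W$ be a random variable with finitely many values, depending on $\sigma$ in any way, and let $a$ map its values to $\mathbb R^k$. Then

$$|\mathbb E\,\sigma^{\mathrm T}a(W)|\le\sqrt{2H(W)\,\mathbb E\|a(W)\|_2^2}.$$

*Proof.* Let $\nu$ be the distribution of $W$, and let $\theta>0$. The random variable

$$Z=\sum_w\nu(w)\exp\big(\theta\sigma^{\mathrm T}a(w)-\theta^2\|a(w)\|_2^2/2\big)$$

has mean at most 1, so $\mathbb E\ln Z\le0$. Keeping only the term $w=W$ gives

$$\theta\,\mathbb E\,\sigma^{\mathrm T}a(W)\le H(W)+\theta^2\,\mathbb E\|a(W)\|_2^2/2.$$

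Optimize over $\theta$, and repeat with $-a$. □

Lemma 2 combines the sampling bound of [12] with importance sampling and the usual symmetrization argument.

**Lemma 2.** Fix $x$ and a finite index set $J$. For each $l\in J$, let there be a scenario $\omega(l)$, a vector $c_l$, a weight $m_l>0$, and a function $f_l$ such that $c_l^{\mathrm T}y\le f_l(A)$ whenever $y\in Y^{\omega(l)}(A)$. Suppose that every sequence $l_1,\dots,l_k$ in $J$ satisfies

$$\mathbb E\max_{\lambda\in\Lambda(x)}\sum_{h=1}^k\sigma_h\frac{\mathbb E_\lambda f_{l_h}}{m_{l_h}}\le B.\tag{3}$$

Then, with $M=\sum_lm_l$, every $(x,y)\in R_k$ satisfies

$$\sum_{l\in J}c_l^{\mathrm T}y^{\omega(l)}\le\max_{\lambda\in\Lambda(x)}\sum_{l\in J}\mathbb E_\lambda f_l+\frac{2BM}{k}.$$

*Proof.* Draw $l_1,\dots,l_k$ independently with probabilities $m_l/M$, and put $\phi_\lambda(l)=\mathbb E_\lambda f_l/m_l$. The sample involves at most $k$ scenarios. By Proposition 1, a single $\lambda\in\Lambda(x)$ therefore satisfies $c_{l_h}^{\mathrm T}y^{\omega(l_h)}\le\mathbb E_\lambda f_{l_h}$ for all $h$. With $l_1',\dots,l_k'$ an independent second sample, Jensen's inequality gives

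$$\frac kM\sum_lc_l^{\mathrm T}y^{\omega(l)}\le\mathbb E\max_\lambda\sum_h\phi_\lambda(l_h)\le\frac kM\max_\lambda\sum_l\mathbb E_\lambda f_l+\mathbb E\max_\lambda\sum_h\big(\phi_\lambda(l_h)-\phi_\lambda(l_h')\big).$$

Multiplying the $h$th difference by $\sigma_h$ does not change the last expectation, which is thus at most $2B$. □

## 3. A Bound for General Two-Stage Programs

Our first bound uses no flow structure. It covers integer recourse, as well as the stochastic facility location model in Example 2 of [13].

**Proposition 2.** Every program (1) satisfying (Z) has $\operatorname{gap}_k\le4n/\sqrt k$.

*Proof.* Fix $q$ and $x$, and put $m_\omega=\max_{\lambda\in\Lambda(x)}\mathbb E_\lambda f_\omega$, so that $\sum_\omega m_\omega=Q_1(x)$. A scenario with $m_\omega=0$ has $(q^\omega)^{\mathrm T}y^\omega\le0$ for all $(x,y)\in R_k$, and may be discarded.

By linear programming duality, there is an affine function $\ell_\omega\ge f_\omega$ on $\{0,1\}^n$ with $\ell_\omega(x)=m_\omega$. Let $\xi_1,\dots,\xi_{2n}$ be the functions $z\mapsto z_i$ and $z\mapsto1-z_i$. Since $\ell_\omega$ is nonnegative on the cube, we can write $\ell_\omega=\sum_i\ell_{\omega i}\xi_i$ with all $\ell_{\omega i}\ge0$. Write $f_\omega=\ell_\omega g_\omega$ with $0\le g_\omega\le1$, and set

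$$w_{\omega i}=\ell_{\omega i}\,\xi_i(x)/m_\omega,\qquad\text{so that}\qquad\sum_iw_{\omega i}=1.$$

Every $\lambda\in\Lambda(x)$ has $\mathbb E_\lambda\xi_i=\xi_i(x)$. Hence, for any scenarios $\omega_1,\dots,\omega_k$,

$$\sum_h\sigma_h\frac{\mathbb E_\lambda f_{\omega_h}}{m_{\omega_h}}=\sum_{i}\mathbb E_\lambda\Big[\xi_i\sum_h\sigma_h\frac{\ell_{\omega_hi}\,g_{\omega_h}}{m_{\omega_h}}\Big]\le\sum_{i}\max_{A\subseteq N}\sum_h\sigma_hw_{\omega_hi}\,g_{\omega_h}(A).$$

Apply Lemma 1 to each maximizing set, whose entropy is at most $n$. By the Cauchy–Schwarz inequality, the expectation of the right-hand side is at most

$$\sqrt{2n}\sum_{i=1}^{2n}\Big(\sum_hw_{\omega_hi}^2\Big)^{1/2}\le\sqrt{2n}\,\sqrt{2nk}.$$

Lemma 2, with $c_\omega=q^\omega$ and $B=2n\sqrt k$, completes the proof. □

Example 1 shows that positive demands can make the convergence much slower. Its random ordering is in the style of the rounding scheme of Kleinberg and Tardos [10].

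**Example 1.** Let $n\ge4$ be even and $N^-=\varnothing$. For each $I\subseteq N$ of size $n/2$, take a scenario with unit capacities and $d^I=1$. Minimize

$$\sum_ix_i+n\sum_I\sum_{i\notin I}y_i^I.$$

A set of open arcs either meets every $I$ or pays a penalty of at least $n$. The minimum over $S(\Omega)$ therefore exceeds $n/2$.

Suppose that $p=(2\log_2k+4)/n\le1$. Consider the point with $x_i=p$ for all $i$, and with $y^I$ equal to $2/n$ on $I$ and zero elsewhere. Given at most $k$ scenarios, order the arcs at random, and let each scenario $I$ send one unit along its first arc in $I$. An arc with $h$ predecessors is used with probability at most $\min\{1,k(2/3)^h\}$, so each arc is used with probability at most $p$. Opening further arcs at random shows that the point lies in $R_k$. Its cost is $2\log_2k+4$. Thus a constant-factor approximation requires $k=2^{\Omega(n)}$.

## 4. Main Result and Corollaries

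Let $G(n,k)$ be the supremum of $\operatorname{gap}_k$ over all stochastic SNF polytopes with $n$ arcs and nonpositive demands. Let $G^-(n,k)$ be the supremum over packing nodes with negative demands.

**Theorem 1.**

1. For all $n,k\ge1$,
$$G(n,k)\le 4n/\sqrt k,\qquad G^-(n,k)\le420\sqrt{n/k}.$$
Moreover, every packing node with negative demands satisfies $Q_k(x)\le(1+420\sqrt{n/k})\,Q_\infty(x)$ for all $q$ and $x$.

2. For each integer $t\ge1$, there are constants $c_t\in(0,1]$ and $n_t$ such that, whenever $n\ge n_t$ and $1\le k\le n^t$,
$$G(n,k)\ge c_t\min\{1,n/\sqrt k\},\qquad G^-(n,k)\ge c_t\min\{1,\sqrt{n/k}\}.$$
The first bound is witnessed by unit capacities and demands in $\{0,-1\}$. The second is witnessed by unit capacities and all demands equal to $-1$.

*Proof.* See Appendix A. □

We have not optimized the constants. Corollary 1 answers the question posed in the introduction.

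**Corollary 1.** Let $0<\varepsilon<c_3$ and $n\ge\max\{n_3,\varepsilon^{-2}\}$. The least $k$ with $G^-(n,k)\le\varepsilon$ is $\Theta(n/\varepsilon^2)$, and the least $k$ with $G(n,k)\le\varepsilon$ is $\Theta(n^2/\varepsilon^2)$. The implied constants are absolute.

*Proof.* Apply Theorem 1 with $t=3$, noting that $n^2/\varepsilon^2\le n^3$. □

For packing nodes, the result is a containment of polytopes.

**Corollary 2.** For a packing node with negative demands,

$$(x,y)\in R_k\quad\Longrightarrow\quad\Big(x,\ \frac{y}{1+420\sqrt{n/k}}\Big)\in S(\Omega).$$

For large $n$ and $n\le k\le n^t$, the constant 420 cannot be replaced by one smaller than $c_t$, even for the simple plant location polytope with $n$ plants in which clients may be left unserved.

*Proof.* As functions of $q$, the values $Q_k(x)$ and $Q_\infty(x)$ are the support functions of the sections of $R_k$ and $S(\Omega)$ at $x$. Part 1 of Theorem 1 therefore gives the containment. With unit capacities and all demands equal to $-1$, the polytope $S(\Omega)$ is the stated plant location polytope, with scenarios as clients. Part 2 applies to it, and $Q_\infty\le Q_1$. □

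Finally, we return to the setting of [13, Corollary 2], in which all single-scenario facets survive.

**Corollary 3.** For all large $n$, there is a stochastic SNF polytope with $n$ arcs and strictly negative demands for which $\operatorname{gap}_{n^2}\ge c_2/2$.

*Proof.* Take the first instance of Part 2 with $t=2$ and $k=n^2$, and replace each zero demand by $-\varepsilon$. This enlarges $R_k$ and increases each $f_\omega$ by at most $\varepsilon\|q^\omega\|_\infty$. Now let $\varepsilon$ be sufficiently small. □

## 5. Conclusion and Future Work

For nonpositive demands, small fixed $\varepsilon$ and large $n$, an error of $\varepsilon$ requires inequalities coupling $\Theta(n/\varepsilon^2)$ scenarios at a packing node and $\Theta(n^2/\varepsilon^2)$ scenarios at a general node. The latter is the worst order possible for any program (1) satisfying (Z).

For general nodes we measured the error against $Q_1$, and we do not know whether the same rate holds against $Q_\infty$. Also open are the rates for superpolynomial $k$ and the effect of first-stage constraints. Our results concern the strength of $R_k$ and make no claim about efficient separation.

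## A. Proof of Main Result

We need two further lemmas. Lemma 3 is a chaining argument over unions of Poisson samples, a device used for a different purpose in [4]. Each arc contributes significant entropy at only a few scales, which is why no logarithm appears.

**Lemma 3.** Let $x\in[0,1]^n$. For $l=1,\dots,k$, let $u_l\in[0,1]^n$ and $f_l(A)=\min\{1,u_l(A)\}$, and suppose that $m_l:=\min\{1,u_l^{\mathrm T}x\}>0$. Then

$$\mathbb E\max_{\lambda\in\Lambda(x)}\sum_l\sigma_l\frac{\mathbb E_\lambda f_l}{m_l}\le130\sqrt{nk}.$$

*Proof.* Fix a maximizer $\lambda=\lambda(\sigma)$. By Lemma 1, with $W$ drawn from $\lambda$, the indices with $m_l=1$ contribute at most $\sqrt{2nk}$.

For the other indices, put $g_l(A)=\max\{u_l(A)-1,0\}$. Then $\mathbb E_\lambda f_l=m_l-\mathbb E_\lambda g_l$, so it suffices to bound $|\mathbb E\sum_l\sigma_l\mathbb E_\lambda g_l/m_l|$. Divide these indices into groups according to the value $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\mu/2<m_l\le\mu$. Let $k_\mu$ be the size of group $\mu$.

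**Telescoping.** Given $\sigma$, let $\Pi_\tau$ be the union of a Poisson number, with mean $\tau$, of independent samples from $\lambda$. Then

$$\Pr(i\in\Pi_\tau\mid\sigma)=1-e^{-\tau x_i}\le\tau x_i,$$

and this probability does not depend on $\sigma$. The union of two conditionally independent copies of $\Pi_\tau$ is distributed as $\Pi_{2\tau}$.

Fix a group $\mu$. For integers $p\ge0$, define

$$\tau_p=\frac{2^{-p}}{\mu},\qquad N_p=\{i\mid x_i\le2^{p/2}\mu\},\qquad F_{l,p}=\frac1{\tau_p}\,\mathbb E\big[g_l(\Pi_{\tau_p}\cap N_p)\mid\sigma\big],$$

and let $H_{\mu,p}=H(\Pi_{\tau_p}\cap N_p)$. Since $g_l(\varnothing)=0$, we have $F_{l,p}\to\mathbb E_\lambda g_l$ as $p\to\infty$. With $F_{l,-1}=0$, we claim that

$$\Big|\mathbb E\sum_{l\text{ in group }\mu}\sigma_l\,\frac{F_{l,p}-F_{l,p-1}}{m_l}\Big|\le4\sqrt{H_{\mu,p}\,k_\mu}\qquad\text{for all }p\ge0.\tag{4}$$

For $p=0$, put $U=\Pi_{\tau_0}\cap N_0$ and write $g_l(U)=u_l(U)-f_l(U)$. The conditional mean of $u_l(U)$ does not depend on $\sigma$, so it contributes nothing. Because $0\le\mu f_l/m_l\le2$, Lemma 1 gives (4).

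For $p\ge1$, let $U$ and $U'$ be conditionally independent copies of $\Pi_{\tau_p}\cap N_p$. Then $F_{l,p}-F_{l,p-1}=\mathbb E[\Delta_l+\Delta_l'\mid\sigma]/(2\tau_p)$, where

$$\Delta_l=g_l(U)+g_l(U')-g_l(U\cup U'),\qquad\Delta_l'=g_l(U\cup U')-g_l\big((U\cup U')\cap N_{p-1}\big).$$

We bound the two terms separately.

- Both $g_l(U')$ and $g_l(U\cup U')-g_l(U)$ lie in $[0,u_l(U')]$. Hence $|\Delta_l|\le u_l(U')$, and by symmetry $|\Delta_l|\le u_l(U)$. Conditional independence gives
$$\mathbb E\Delta_l^2\le\mathbb E[u_l(U)\,u_l(U')]\le(\tau_pm_l)^2.$$
- We have $0\le\Delta_l'\le u_l(N\setminus N_{p-1})\le m_l/(2^{(p-1)/2}\mu)$. Also, $\Delta_l'=0$ unless $u_l(U\cup U')>1$, which has probability at most $2\tau_pm_l$ by Markov's inequality. Hence
$$\mathbb E(\Delta_l')^2\le\frac{m_l^2}{2^{p-1}\mu^2}\cdot2\tau_pm_l\le4(\tau_pm_l)^2.$$

Thus $(\Delta_l+\Delta_l')/(2\tau_pm_l)$ has second moment at most $9/4$. Since $H(U,U')\le2H_{\mu,p}$, Lemma 1 gives (4).

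**Summing the entropies.** An indicator with mean $\pi$ has entropy at most $\pi\ln(1/\pi)+\pi\le2\sqrt\pi$. By subadditivity,

$$H_{\mu,p}\le2\sum_{i:\ x_i\le2^{p/2}\mu}\sqrt{2^{-p}x_i/\mu}.$$

For fixed $i$ and $p$, the terms that occur as $\mu$ varies form a geometric sequence with ratio $2^{-1/2}$, and the largest is at most $2^{-p/4}$. Hence $\sum_\mu H_{\mu,p}\le7n\,2^{-p/4}$.

Summing (4) over $\mu$ by the Cauchy–Schwarz inequality, and then over $p$, gives at most

$$4\sqrt{7nk}\sum_{p\ge0}2^{-p/8}<128\sqrt{nk}.$$

Adding $\sqrt{2nk}$ proves the lemma. □

Lemma 4 supplies a formula whose small subformulas are all more satisfiable than the whole. Random instances have long been used in this way [2], and an advantage of order $1/\sqrt D$ at degree $D$ appears in [3]. We need that advantage for every clause of the subformula simultaneously.

**Lemma 4.** For each integer $j\ge2$, there are constants $D_0,\alpha>0$ with the following property. Let $r$ be a positive integer, let $D_0\le D\le r^{j-1}$, and put $\rho=1-2^{-j}$ and $\eta=\sqrt{2j/D}$. Then $4\eta\le2^{-j}$, and there is a nonempty set $\mathcal C$ of clauses on $jr$ Boolean variables, each clause having $j$ literals on distinct variables, such that:

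(a) No assignment satisfies more than $(\rho+\eta)|\mathcal C|$ clauses.

(b) For each $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\le\alpha Dr$, some random assignment satisfies each clause of $\mathcal C'$ with probability at least $\rho+4\eta$. In this assignment every variable is unbiased, and the truth values of the literals of any clause are exchangeable.

*Proof.* Set

$$\kappa=6^{-j}j^{-3/2},\qquad\gamma=\frac{\kappa^2}{32j},\qquad\delta=(\gamma/e)^2,\qquad D_0=4/\gamma,\qquad\alpha=\gamma\delta.$$

Then $4\eta=\kappa/\sqrt{\gamma D}\le2^{-j}$.

**The clauses.** Split the variables into parts $V_1,\dots,V_j$ of size $r$. Select each set having one variable from each part, independently with probability $D/r^{j-1}$. With probability at least $1-e^{-Dr/8}>1/2$, at least $Dr/2$ sets are selected.

The number of selected sets inside a given collection of $s\le\delta r$ variables is binomial, with mean at most $Ds^2/r$. It reaches $\gamma Ds$ with probability at most

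$$\Big(\frac{es}{\gamma r}\Big)^{\gamma Ds}\le\Big(\frac sr\Big)^{\gamma Ds/2}\le\Big(\frac sr\Big)^{2s}.$$

There are at most $(ejr/s)^s$ such collections, and $\sum_{s\ge1}(ej\delta)^s<1/9$. We may therefore fix a selection with at least $Dr/2$ sets in which every collection of $s\le\delta r$ variables contains at most $\gamma Ds$ selected sets.

Turn each selected set into a clause by negating its variables independently at random. By Hoeffding's inequality, a given assignment satisfies more than $\rho|\mathcal C|+\sqrt{jr|\mathcal C|}$ clauses with probability at most $e^{-2jr}$. There are $2^{jr}$ assignments, and $\sqrt{jr|\mathcal C|}\le\eta|\mathcal C|$. Hence some choice of negations gives (a).

**Small subformulas.** Let $|\mathcal C'|\le\alpha Dr$. Every collection of $s$ variables contains at most $\gamma Ds$ clauses of $\mathcal C'$: for $s\le\delta r$ this holds by construction, and otherwise by the bound on $|\mathcal C'|$. By repeatedly deleting a variable of minimum degree, we can assign each clause of $\mathcal C'$ to one of its variables so that no variable receives more than $j\gamma D$ clauses.

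Encode assignments as sign vectors $z$, with $+1$ meaning true. If the literals of a clause $C$ have values $\ell_1,\dots,\ell_j$, put $\chi_C(z)=-\prod_h(-\ell_h)$. Take weights $w_C\ge0$ on $\mathcal C'$. For any part $V_h$, we can write

$$\sum_Cw_C\chi_C(z)=\sum_{v\in V_h}z_vP_v,$$

where $P_v$ is a multilinear polynomial in the variables outside $V_h$. It has a distinct monomial, with coefficient $\pm w_C$, for each clause $C$ containing $v$ or its negation.

Bonami's lemma [14, Chapter 9] states that $\mathbb EP^4\le9^j(\mathbb EP^2)^2$ for every multilinear polynomial $P$ of degree at most $j$ in independent uniform signs. By Hölder's inequality, $\mathbb E|P|\ge3^{-j}(\mathbb EP^2)^{1/2}$. Choose $h$ and the variables outside $V_h$ uniformly, and then choose those in $V_h$ optimally. This gives

$$\max_z\sum_Cw_C\chi_C(z)\ge\frac{3^{-j}}j\sum_v\Big(\sum_{C\text{ assigned to }v}w_C^2\Big)^{1/2}\ge\frac{3^{-j}}{j\sqrt{j\gamma D}}\sum_Cw_C=2^j\cdot4\eta\sum_Cw_C.$$

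By the minimax theorem, some random assignment has $\mathbb E\chi_C\ge2^j\cdot4\eta$ for all $C\in\mathcal C'$.

Finally, multiply the variables in each $V_h$ by a sign $\epsilon_h$, where $(\epsilon_1,\dots,\epsilon_j)$ is uniform among the sign vectors with product 1. This preserves every $\chi_C$ and makes every variable unbiased. Given $\chi_C$, the literals of $C$ are now uniform over the $2^{j-1}$ compatible patterns. They are therefore exchangeable, and $C$ is satisfied with probability $\rho+2^{-j}\mathbb E\chi_C$. □

*Proof of Theorem 1.*

**Upper bounds.** The bound on $G(n,k)$ follows from Proposition 2.

Consider a packing node, and put $b^\omega=-d^\omega>0$. Write the positive part of $q^\omega$ as $\sum_h\beta_{\omega h}\mathbf 1_{I_{\omega h}}$, with $\beta_{\omega h}>0$ and nested sets $I_{\omega h}$. Filling arcs in order of decreasing profit shows that $f_\omega=\sum_hf_{\omega h}$, where

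$$f_{\omega h}(A)=\beta_{\omega h}\min\{b^\omega,u^\omega(A\cap I_{\omega h})\}=\beta_{\omega h}b^\omega\min\{1,u_{\omega h}(A)\}.$$

Here $u_{\omega h}$ has entries $\min\{1,u_i^\omega/b^\omega\}$ on $I_{\omega h}$ and zero elsewhere.

Apply Lemma 2 to the pairs $l=(\omega,h)$, with

$$c_l=\beta_l\mathbf 1_{I_l},\qquad m_l=\beta_lb^\omega\min\{1,u_l^{\mathrm T}x\}.$$

Pairs with $m_l=0$ contribute nothing and are discarded. Lemma 3 gives (3) with $B=130\sqrt{nk}$. Since $y\ge0$, we obtain

$$Q_k(x)\le Q_\infty(x)+260\sqrt{n/k}\,\sum_lm_l.$$

It remains to apply the standard correlation gap estimate. If the arcs of $A$ are chosen independently, then

$$\mathbb E\min\{1,u_l(A)\}\ge1-\prod_i(1-u_{li}x_i)\ge(1-1/e)\min\{1,u_l^{\mathrm T}x\}.$$

Hence $\sum_lm_l\le\frac e{e-1}Q_\infty(x)$. Because $260e/(e-1)<420$ and $Q_\infty\le Q_1$, Part 1 follows.

**Lower bound for packing nodes.** Put $j=t+1$ and $r=\lfloor(n-1)/(2j+1)\rfloor$. Take $\mathcal C$ from Lemma 4, with $D$ chosen below. Let $\deg v$ be the number of clauses containing $v$ or $\bar v$, so that $\sum_v\deg v=j|\mathcal C|$.

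All capacities equal 1, and all unspecified profits and flows are zero. Create an entering arc for each of the $2jr$ literals, with $x_i=1/2$. Any arcs left over are entering arcs with $x_i=0$. There are two kinds of scenarios, both with demand $-1$:

- Scenario $C\in\mathcal C$ has profit 1 on the literals of $C$.
- Scenario $v$ has profit $\deg v$ on $v$ and $\bar v$.

Let $\Phi(A)$ be the number of clauses that meet $A$, and let $\Psi(A)$ be the sum of $\deg v$ over the variables with a literal in $A$. Then $\sum_\omega f_\omega=\Phi+\Psi$ and $Q_1(x)\le(j+1)|\mathcal C|$.

Declare $v$ true exactly when $v\in A$. A clause that meets $A$ is then satisfied, unless one of its variables has both literals in $A$. By Lemma 4(a),

$$\Phi(A)+\Psi(A)\le(\rho+\eta)|\mathcal C|+\sum_v\deg v\cdot|A\cap\{v,\bar v\}|.\tag{5}$$

Taking expectations gives $Q_\infty(x)\le(\rho+\eta+j)|\mathcal C|$.

Let $y^C$ equal $(\rho+4\eta)/j$ on each literal of $C$, and let $y^v$ equal $1/2$ on $v$ and $\bar v$. Given at most $\alpha Dr$ scenarios, let $A$ be the set of true literals in the assignment that Lemma 4(b) provides for the clauses among them. In each scenario, divide one unit of flow equally among the open profitable arcs, if there are any. By exchangeability, the expected flow equals the prescribed flow after scaling down.

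Hence $(x,y)\in R_k$ for $k\le\alpha Dr$, and $Q_k(x)\ge(\rho+4\eta+j)|\mathcal C|$. It follows that $\operatorname{gap}_k\ge3\eta/(j+1)$.

Choose $D=\max\{D_0,k/(\alpha r)\}$. Since $k\le n^t$, we have $D\le r^{j-1}$ for large $n$. As $\eta=\sqrt{2j/D}$, this proves the bound on $G^-(n,k)$.

**Lower bound for general nodes.** We add leaving arcs that let the random assignment depend on which of them is open. Keep the literal arcs. Add an entering arc $o$ with $x_o=1$, and $r$ leaving arcs, called *switches*, each with $x_a=1/r$. The scenarios are now as follows:

- Scenario $v$ has demand $-1$, profit $\deg v$ on $v$ and $\bar v$, and profit $-\deg v$ on every switch.
- Scenario $(a,C)$, for each switch $a$ and clause $C$, has demand 0, profit 1 on the literals of $C$, and profit $-1$ on every switch other than $a$.
- Scenario 0 has demand 0 and profit $|\mathcal C|$ on $o$.

Let $T$ be the number of switches in $A$. By the flow constraint,

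$$\sum_vf_v\le\Psi,\qquad f_{(a,C)}\le\min\{|A\cap\{a\}|,\,|A\cap C|\},\qquad f_0\le|\mathcal C|\min\{1,T\}.$$

These bounds give $Q_1(x)\le(j+2)|\mathcal C|$. Since $0\le\Phi\le|\mathcal C|$, they also give

$$\sum_\omega f_\omega\le T\Phi+\Psi+|\mathcal C|\min\{1,T\}\le\Phi+\Psi+|\mathcal C|\,T.$$

Every distribution in $\Lambda(x)$ has $\mathbb ET=1$. By (5),

$$Q_\infty(x)\le(\rho+\eta+j+1)|\mathcal C|.$$

Define $y$ as follows:

- $y^v$ equals $(1-\eta/j)/2$ on $v$ and $\bar v$.
- $y^{(a,C)}$ equals $(\rho+3\eta)/r$ on $a$ and $(\rho+3\eta)/(jr)$ on each literal of $C$.
- $y^0$ equals 1 on $o$ and $1/r$ on each switch.

The total profit of $y$ is $(\rho+2\eta+j+1)|\mathcal C|$. We claim that $(x,y)\in R_k$ whenever $k\le\zeta\alpha Dr^2$, where $\zeta=1/(6j2^j)$.

Fix a set $\Gamma$ of at most $k$ scenarios. Call a switch $a$ *heavy* if $\Gamma$ contains more than $\alpha Dr$ scenarios $(a,C)$. The fraction $\varphi$ of heavy switches is at most $\zeta$. Put

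$$\theta=3\cdot2^j\eta\le\tfrac34,\qquad\theta'=\frac{\varphi\theta}{1-\varphi}\le2\zeta\theta=\frac\eta j.$$

Open $o$ and one uniformly random switch $a$, and then open literals according to the following rule.

- If $a$ is heavy, open all literals with probability $\theta$. Otherwise, open the true literals of a uniformly random assignment.
- If $a$ is not heavy, open no literal with probability $\theta'$. Otherwise, open the true literals of the assignment that Lemma 4(b) provides for $\{C\mid(a,C)\in\Gamma\}$.

Each literal is open with probability $\varphi(1+\theta)/2+(1-\varphi)(1-\theta')/2=1/2$. The resulting random set $A$ therefore has its distribution in $\Lambda(x)$.

Let $(a,C)\in\Gamma$, and condition on $a$ being open. If $a$ is heavy, then $C$ meets $A$ with probability $\rho+2^{-j}\theta=\rho+3\eta$. Otherwise, this probability is at least $\rho+4\eta-\theta'\ge\rho+3\eta$. In both cases, the literals of $C$ are exchangeable. Whenever $a$ is open and $C$ meets $A$, send one unit out through $a$, drawing it equally from the open literals of $C$. After scaling down, the expected flow is $y^{(a,C)}$.

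Each pair $\{v,\bar v\}$ meets $A$ with probability at least $1-\eta/j$, and its two literals have equal marginals. Equal splitting and scaling down therefore give $y^v$. Sending one unit from $o$ through the open switch gives $y^0$. By Proposition 1, the claim holds.

Consequently, $\operatorname{gap}_k\ge\eta/(j+2)$. Choose $D=\max\{D_0,k/(\zeta\alpha r^2)\}$, which is at most $r^{j-1}$ for large $n$. Then $\eta$ is at least a positive constant, depending only on $t$, times $\min\{1,n/\sqrt k\}$. This proves the bound on $G(n,k)$. □
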